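\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}

\begin{document}
\title[A short proof of neural LU and Toeplitz decompositions]{A short proof of the LU and Toeplitz\\ decompositions of a neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Jiao, and Lim showed that neural networks of width $m+n+1$ approximate every continuous map $\R^n\to\R^m$ on compact sets even if their weight matrices must be Toeplitz, or Hankel, or alternately upper and lower triangular. Their proof factors the weight matrices of a general deep network, and in the Toeplitz and Hankel cases this rests on algebraic geometry. We give a short proof in which no general matrix is factored. It is enough to treat matrices that differ from a multiple of the identity in the last row or the last column. These are already triangular, and a one-line identity writes the ones we need as products of two real Toeplitz matrices. The only result we quote is the classical theorem on networks with one hidden layer. The proof also weakens the hypotheses on the activation and bounds the depth: a shallow network with $p$ neurons is a limit of structured networks with $4p+4$ layers.
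\end{abstract}
\maketitle

\section{Introduction}

A universal approximation theorem asserts that some family of neural networks is dense in a space of functions. The basic one allows any number of neurons and any weights. We record it here since it is the only result that we use without proof.

\begin{theorem}[\citealp{leshno}; \citealp{pinkus}]\label{thm:shallow}
Let $\sigma:\R\to\R$ be continuous and not a polynomial, $\Omega\subseteq\R^n$ compact, $f\in C(\R^n,\R^m)$, and $\varepsilon>0$. Then $\sup_{x\in\Omega}\lVert f(x)-g(x)\rVert<\varepsilon$ for some $p\ge1$ and some
\begin{equation}\label{eq:g}
g(x)=\sum_{j=1}^p c_j\,\sigma(w_j^\tp x+\theta_j),\qquad c_j\in\R^m,\quad w_j\in\R^n,\quad \theta_j\in\R.
\end{equation}
\end{theorem}

This is usually stated for $m=1$, and the general case follows one coordinate at a time. The main theorem of \citet{ljl}, Theorem~2.4 in their arXiv version, says that density survives two simultaneous restrictions, provided that the depth is free. Every hidden layer has $m+n+1$ neurons, and the weight matrices are Toeplitz, Hankel, or triangular. Their proof has three parts:
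\begin{enumerate}[\upshape (i)]
\item the theorem of \citet{kl} supplies a network of width $m+n+1$ with general weights;
\item each weight matrix is factored, using the theorem of \citet{yl} that every square matrix is a product of Toeplitz or of Hankel matrices, and a separate argument for triangular factors;
\item an activation rescaled to be close to the identity is placed between consecutive factors.
\end{enumerate}
The deepest ingredient is the theorem of Ye and Lim, which is proved by showing that a certain morphism of algebraic varieties is dominant. It is also a theorem over $\mathbb{C}$, so a further argument is needed to obtain real weights from it.

This article replaces (i) and (ii) by two explicit formulas. A narrow network can accumulate the sum \eqref{eq:g} term by term. To compute $w_j^\tp x$ takes one nontrivial row of a matrix, and to add a multiple of $c_j$ to the running total takes one nontrivial column. If these are the \emph{last} row and the \emph{last} column, then both matrices are triangular and, after a small perturbation, each is a product of two Toeplitz matrices. One construction therefore serves for all three structures.

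We obtain the whole theorem and slightly more. Liu, Jiao, and Lim assume that $\sigma$ is uniformly continuous, and continuously differentiable at a point where its derivative is nonzero. We may delete both `uniformly' and `continuously.' Section~\ref{sec:related} credits the ideas that we borrow and Section~\ref{sec:prelim} fixes notation. The proof is in Section~\ref{sec:main}, and Section~\ref{sec:cost} counts layers and parameters.

\subsection{Prior works}\label{sec:related}

Three lines of work bear on our argument.

\subsubsection*{Deep narrow networks:} Carrying the input and a partial sum through the layers while one spare neuron computes is the `register model' of \citet{kl}, who trace it to \citet{lu} and \citet{hs}. The approximate identity \eqref{eq:rho} is also taken from \citet{kl}. We use both ideas and prove what we need of them.

\subsubsection*{Structured networks:} \citet{zhao} treated shallow networks whose weights have low displacement rank, and \citet{araujo} treated deep diagonal-circulant networks. The closest work is that of \citet{ljl}, whose proof is the only one of their theorem known to us. Their step (iii) reappears below, with a shorter proof, as Lemma~\ref{lem:fill}. \citet{chen} follow the same plan of factoring dense layers, with factors that are low-rank perturbations of multiples of the identity.

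\subsubsection*{Explicit Toeplitz factorizations:} Besides their existence theorem, \citet{yl} discuss a method based on Gaussian elimination, in which elimination matrices are expressed through permutations and triangular Toeplitz matrices. Our identity \eqref{eq:key} is a variant of that device, and the passage from Toeplitz to Hankel factors is theirs as well. \citet[Proposition~4.1]{gms} likewise use triangular Toeplitz matrices and a corner entry to factor matrices of rank one. Our contribution is the observation that so small a piece of linear algebra suffices for the approximation theorem.

\subsection{Notations and conventions}\label{sec:prelim}

Throughout, $m,n\ge1$ and $N\coloneqq m+n+1$. We write $I$ for the $N\times N$ identity matrix, $e_1,\dots,e_N$ for its columns, $\mathbf{1}$ for a vector of ones, and $\lVert\,\cdot\,\rVert$ for the Euclidean norm. Tuples stand for column vectors. A real matrix $(a_{ij})$, square or not, is \emph{Toeplitz} if $a_{ij}$ depends only on $i-j$, \emph{Hankel} if it depends only on $i+j$, \emph{upper triangular} if it vanishes for $i>j$, and \emph{lower triangular} if it vanishes for $i<j$.

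Functions of one variable act on vectors coordinatewise. A \emph{$k$-layer network of width $N$} is a map $\R^n\to\R^m$ of the form
\begin{equation}\label{eq:net}
\nu=\alpha_k\circ\sigma\circ\alpha_{k-1}\circ\dots\circ\sigma\circ\alpha_1,\qquad \alpha_i(x)=A_ix+b_i,
\end{equation}
with \emph{weight matrices} $A_1\in\R^{N\times n}$, $A_2,\dots,A_{k-1}\in\R^{N\times N}$, $A_k\in\R^{m\times N}$, and arbitrary bias vectors $b_i$.

For continuous maps, $F_h\to F$ means uniform convergence on compact sets as $h\downarrow0$. Such limits respect composition:
\begin{equation}\label{eq:comp}
F_h\to F\ \text{ and }\ G_h\to G\quad\Longrightarrow\quad G_h\circ F_h\to G\circ F.
\end{equation}
Indeed, for small $h$ the images of a given compact set under $F_h$ and $F$ lie in one closed ball, on which $G_h$ converges uniformly and $G$ is uniformly continuous.

\section{Universal approximation by structured neural networks}\label{sec:main}

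We first factor the few matrices that we need and then build the network from them.

\subsection{One row, two factors}

Say that a matrix $B$ \emph{splits} if it has three factorizations
\[
B=T'T=H'H=LU,
\]
each with inner dimension $N$, where $T',T$ are Toeplitz, $H',H$ are Hankel, $L$ is lower triangular, and $U$ is upper triangular. The following example shows the pattern behind our first lemma. The left factor is the inverse of the right one, altered in the bottom left corner:
\[
\begin{bmatrix}1&0&0\\0&1&0\\1&2&4\end{bmatrix}
=\begin{bmatrix}1&-2&1\\0&1&-2\\1&0&1\end{bmatrix}
\begin{bmatrix}1&2&3\\0&1&2\\0&0&1\end{bmatrix}.
\]

\begin{lemma}[Matrices that split]\label{lem:split}
Let $t\in\R$, and let $u\in\R^N$ have $u_1\ne0$. Then the following matrices split:
\[
tI+e_Nu^\tp,\qquad tI+ue_N^\tp,\qquad
P\coloneqq\begin{bmatrix}I_n\\0_{(m+1)\times n}\end{bmatrix},\qquad
Q\coloneqq\begin{bmatrix}0_{m\times n}&I_m&0_{m\times1}\end{bmatrix}.
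\]
\end{lemma}

\begin{proof}
Let $Z\in\R^{N\times N}$ have ones on the superdiagonal and zeros elsewhere. Then $Z^N=0$, and every polynomial in $Z$ is upper triangular and Toeplitz. The matrix $W\coloneqq u_1I+u_2Z+\dots+u_NZ^{N-1}$ has first row $u^\tp$. Since $I-W/u_1$ is nilpotent, the geometric series expresses $W^{-1}$ as a polynomial in $Z$. The matrix $e_Ne_1^\tp$ is Toeplitz too, because a corner entry is alone on its diagonal. Hence
\begin{equation}\label{eq:key}
tI+e_Nu^\tp=(tW^{-1}+e_Ne_1^\tp)\,W
\end{equation}
is a factorization $T'T$. The left side is lower triangular, so it is also $LU$ with $U=I$. Transposition gives both factorizations of $tI+ue_N^\tp$. Each of the products $P=I\cdot P$ and $Q=[\,I_m\ \ 0\,]\cdot Z^n$ has both forms at once.

Finally, let $J\coloneqq[e_N,\dots,e_1]$, so that $J^2=I$. Reversing the rows or the columns of a Toeplitz matrix makes it Hankel, so $T'T=(T'J)(JT)$ is a factorization $H'H$.
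\end{proof}

\subsection{One neuron, four layers}

From now on $\sigma$ is continuous and has a nonzero derivative at some point $a\in\R$. For $h>0$ define
\begin{equation}\label{eq:rho}
t_h\coloneqq\frac{1}{h\sigma'(a)},\qquad \rho_h(s)\coloneqq t_h\bigl[\sigma(a+hs)-\sigma(a)\bigr].
\end{equation}
Since $\sigma(a+r)-\sigma(a)=\sigma'(a)r+o(r)$ as $r\to0$, we have $\rho_h\to\mathrm{id}$. This allows us to omit activations wherever they are unwanted.

\begin{lemma}[Filling in activations]\label{lem:fill}
Let $\mu$ be obtained from \eqref{eq:net} by deleting some of the copies of $\sigma$. Then $\mu$ is a limit of $k$-layer networks of width $N$ whose $i$th weight matrix is a scalar multiple of $A_i$ for every $i$.
\end{lemma}

\begin{proof}
Put $\rho_h$ in place of each deleted $\sigma$. By \eqref{eq:comp} the resulting maps converge to $\mu$. Now $\rho_h$ is $\sigma$ preceded by $x\mapsto hx+a\mathbf{1}$ and followed by $x\mapsto t_h(x-\sigma(a)\mathbf{1})$. Absorbing these two maps into the neighboring $\alpha_i$ changes the biases and multiplies the weight matrices by scalars.
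\end{proof}

It remains to approximate the sum \eqref{eq:g} using only $\sigma$, translations, and matrices that split.

\begin{theorem}[Universal approximation by structured neural networks]\label{thm:main}
Let $\sigma:\R\to\R$ be continuous, not a polynomial, and differentiable with nonzero derivative at some point. Let $\Omega\subseteq\R^n$ be compact, $f\in C(\R^n,\R^m)$, and $\varepsilon>0$. For each of the conditions
\begin{enumerate}[\upshape (i)]
\item every $A_i$ is Toeplitz,
\item every $A_i$ is Hankel,
\item $A_i$ is upper triangular for odd $i$ and lower triangular for even $i$,
\end{enumerate}
there is a network \eqref{eq:net} of width $m+n+1$ that meets the condition and satisfies
\[
\sup_{x\in\Omega}\;\lVert f(x)-\nu(x)\rVert<\varepsilon.
\]
One may take $k=4p+4$ layers, with $p$ as in Theorem~\ref{thm:shallow}.
\end{theorem}

\begin{proof}
Take $g$ from Theorem~\ref{thm:shallow}. Write points of $\R^N$ as $\xi=(x,y,z)\in\R^n\times\R^m\times\R$, so that $Px=(x,0,0)$ and $Q\xi=y$. Then
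\[
g=Q\circ S_p\circ\dots\circ S_1\circ P,\qquad
S_j(x,y,z)\coloneqq\bigl(x,\;y+c_j\sigma(w_j^\tp x+\theta_j),\;0\bigr).
\]
For a given $j$ and $h>0$, form the vectors
\begin{align*}
u&\coloneqq(w_j,0,0)+he_1, & \beta&\coloneqq(a,\dots,a,\theta_j),\\
v&\coloneqq(0,c_j,-t_h)+he_1, & \gamma&\coloneqq(\sigma(a),\dots,\sigma(a),0)
\end{align*}
in $\R^N$. The terms $he_1$ serve only to make $u_1$ and $v_1$ nonzero for all small $h$. Define
\begin{equation}\label{eq:block}
S_{j,h}(\xi)\coloneqq(t_hI+ve_N^\tp)\Bigl[\sigma\bigl((hI+e_Nu^\tp)\xi+\beta\bigr)-\gamma\Bigr].
\end{equation}
The vector in square brackets is $\bigl(\rho_h(x)/t_h,\ \rho_h(y)/t_h,\ s\bigr)$, where $s=\sigma(w_j^\tp x+\theta_j+hx_1+hz)$. Therefore
\[
S_{j,h}(\xi)=\bigl(\rho_h(x),\;\rho_h(y)+sc_j,\;0\bigr)+hs\,e_1.
\]
As $\rho_h\to\mathrm{id}$ and $\sigma$ is continuous, $S_{j,h}\to S_j$. By \eqref{eq:comp},
\[
\mu_h\coloneqq Q\circ S_{p,h}\circ\dots\circ S_{1,h}\circ P\to g.
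\]
Fix $h$ so small that $\sup_{x\in\Omega}\lVert f(x)-\mu_h(x)\rVert<\varepsilon$ and that $u_1v_1\ne0$ for every $j$.

The map $\mu_h$ involves $2p+2$ matrices: $P$, $Q$, and the two in \eqref{eq:block} for each $j$. By Lemma~\ref{lem:split} they all split. Replace each by its factorization $T'T$ in case (i), $H'H$ in case (ii), or $LU$ in case (iii), and collect the translations into biases. This writes $\mu_h$ in the form \eqref{eq:net}, with $k=4p+4$ and some copies of $\sigma$ deleted. The weight matrices meet the chosen condition; in case (iii) they act in the order $U,L,\dots,U,L$. Scalar multiples of them meet it too, so Lemma~\ref{lem:fill} provides the required $\nu$.
\end{proof}

Multiplication by a Toeplitz matrix is a convolution with zero padding and stride one. The fixed-width theorem for convolutional networks in \citet{ljl}, Corollary~2.5 in their arXiv version, thus follows from case (i) under the same weaker hypotheses on $\sigma$.

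\section{Cost analysis}\label{sec:cost}

The shallow network \eqref{eq:g} has $pN$ parameters. A Toeplitz or Hankel layer of width $N$ has at most $2N-1$ weights and $N$ biases. In cases (i) and (ii), the network of Theorem~\ref{thm:main} therefore has fewer than $12(p+1)N$ parameters. So fixing the width and imposing either structure costs only an absolute constant factor, whatever the dimensions and the accuracy.

By comparison, the theorem of \citet{yl} allows up to $2N+5$ factors for each matrix. Applied to a register network with about $p$ layers, it gives bounds of order $pN$ on the depth and $pN^2$ on the number of parameters. In the triangular case the original proof already uses a bounded number of factors per matrix, and we claim no saving there.

\section{Conclusion}

The LU, Toeplitz, and Hankel decompositions of a neural network do not depend on the corresponding decompositions of a general matrix. They follow from the classical shallow theorem and the formulas \eqref{eq:key} and \eqref{eq:block}. As in the original proof, some weights grow without bound as $h\downarrow0$, so the result concerns expressive power and says nothing about training. Can a depth of order $p$ be kept with weights of moderate size? And how few Toeplitz layers per neuron suffice at width $m+n+1$?

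\end{document}
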